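\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pro}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\djb}{\mathrm{db}}
\newcommand{\slb}{\mathrm{sb}}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Ic}{\mathcal I}
\newcommand{\wto}{\stackrel{d}{\longrightarrow}}
\newcommand{\ls}{\hat\theta_{\mathrm{LS}}}
\allowdisplaybreaks

\title{Optimal rank-based moment estimators for the extremal index of a stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

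\begin{document}
\maketitle

\begin{abstract}
The extremal index $\theta$ can be estimated by fitting an exponential distribution to rescaled ranks of disjoint or sliding block maxima. B\"ucher and Jennessen proved asymptotic normality for three types of moment equations and asked for the smallest attainable variance. Their limit theorems are extended to general moment functions, under fewer assumptions. The infimum of the asymptotic variances is then characterized, and it is attained by a data-driven estimator. The infimum vanishes exactly when the limiting cluster size is deterministic. For series without extremal clustering, the rate of convergence improves from $\sqrt{k}$ to $\sqrt{k\log k}$ under a second-order condition, where $k$ is the number of blocks. In a model with geometric clusters, both the variance and the faster rate are locally minimax among all estimators based on the ranks of disjoint block maxima.
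\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

High values of a stationary time series often arrive in groups. The extremal index of \citet{Lea83} measures this effect, its reciprocal being the limiting mean group size. Throughout, $X_1,X_2,\dots$ is strictly stationary with continuous distribution function $F$, and $U_s=F(X_s)$. The series has extremal index $\theta\in(0,1]$ if
\begin{equation}\label{eq:ei}
\lim_{b\to\infty}\Pro\{b(1-\max(U_1,\dots,U_b))>x\}=e^{-\theta x},\qquad x>0.
\end{equation}
Given $n=bk$ observations, one may replace $F$ by its empirical version and evaluate the variable in \eqref{eq:ei} on disjoint or on sliding blocks of length $b$. The result is a rank-based sample whose distribution is close to the exponential distribution with rate $\theta$.

Several estimators build on \eqref{eq:ei}. \citet{Rob09} used the empirical survival function of the disjoint blocks sample, at one level or averaged over an interval of levels. \citet{RSF09} introduced sliding blocks and optimized over a single deterministic level. \citet{Nor15} proposed the pseudo maximum likelihood (PML) estimator, whose limit distribution was derived by \citet{BB18}. The closest work to ours is \citet{BJ20}, abbreviated BJ below. They matched the expectation of $\log x$ (the CFG estimator), of $e^{-x}$ (the madogram estimator) or of $x^{1/p}$ (the root estimators, $p=1$ being the PML estimator). Their Theorems 4.1--4.3 give asymptotic normality at rate $\sqrt k$, where the CFG case requires an additional four-part technical condition. None of these estimators is best in all models. For $\theta=1$, the smallest variance they report is $6\log2-4\approx0.159$. The first open question in their conclusion asks how small the asymptotic variance of an estimator based on these samples can be.

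We obtain the following improvements.
\begin{enumerate}
\item Asymptotic normality holds for a general class of moment functions (Theorem~\ref{thm:clt}). The technical condition for the CFG estimator is not needed, nor are three of the six basic assumptions in BJ.
\item The infimum $\sigma_*^2$ of the asymptotic variances solves a quadratic problem with an explicit kernel (Theorem~\ref{thm:bound}). It is zero if and only if the cluster size is deterministic. For disjoint blocks in the max-autoregressive model,
\[
\sigma_*^2=\frac{\theta^3}{\log\{1/(1-\theta)\}}.
\]
Every estimator in BJ has a strictly larger variance in every model, except possibly two root estimators in models with $\sigma_*^2=\theta^2$.
\item A least squares estimator attains $\sigma_*^2$ without knowledge of the cluster distribution (Theorem~\ref{thm:ls}). In the absence of clustering it converges at rate $\sqrt{k\log k}$, under a second-order condition (Theorem~\ref{thm:rate}).
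\item In a model with geometric clusters, and for sufficiently long blocks, no function of the disjoint blocks sample improves on this variance or this rate in the local minimax sense (Theorem~\ref{thm:minimax}).
\end{enumerate}
As in BJ, all comparisons refer to a given sequence of block lengths. Their question is thus answered for general series within the class of moment estimators. Optimality among arbitrary estimators is proved only in the setting of item 4.

Some of the underlying ideas are known from other problems. Optimal weighting of moment equations goes back at least to \citet{Han82}. For the Pickands dependence function, variance-minimizing weights were studied by \citet{GS11} and \citet{BDV11}. Several thresholds were combined in the estimation of $\theta$ by \citet{Dre11} and \citet{SS19}. A logarithmic gain in rate at the boundary of independence occurs in parametric bivariate extreme-value models \citep{Taw88}.

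The estimators are defined in Section~\ref{sec:def}, and the assumptions are collected in Section~\ref{sec:cond}. Section~\ref{sec:asy} contains the main results. Section~\ref{sec:ex} treats two models with geometric clusters, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{app:proofs}, with auxiliary results in Appendix~\ref{app:aux}.

\section{Definition of estimators}\label{sec:def}

\subsection{The rank-based samples}

Write $b=b_n$ and $k=k_n$, and assume $n=bk$, discarding fewer than $b$ observations if necessary. Let $I_i=\{(i-1)b+1,\dots,ib\}$ and $\hat F_n(x)=(n+1)^{-1}\sum_{s\le n}\ind(X_s\le x)$. Define
\[
V_s=b(1-U_s),\quad \hat V_s=b\{1-\hat F_n(X_s)\},\quad
Z_{nt}=\min_{t\le s<t+b}V_s,\quad \hat Z_{nt}=\min_{t\le s<t+b}\hat V_s .
\]
The rank-based sample is $(\hat Z_{nt})_{t\in\mathcal T}$, where $\mathcal T=\{1,b+1,\dots,n-b+1\}$ for disjoint blocks ($\djb$) and $\mathcal T=\{1,2,\dots,n-b+1\}$ for sliding blocks ($\slb$). Every statement below applies to both cases unless one of them is specified. Put
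\[
S_n(x)=\Pro(Z_{n1}>x),\qquad
\hat S_n(x)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\ind(\hat Z_{nt}>x),\qquad
\hat L_n(x)=-\log\hat S_n(x).
\]
We use $\tilde\theta=\hat L_n(1)$ as a pilot estimator. An estimator is set to $1$ whenever its definition does not apply. Under the assumptions of the respective theorem, this happens with probability tending to zero.

\subsection{General moment estimators}

Let $\mathcal F$ be the set of locally absolutely continuous functions $f:(0,\infty)\to\mathbb R$ such that, almost everywhere,
\begin{equation}\label{eq:class}
|f'(x)|\le C(x^{-1-q_0}+x^{q-1})\qquad\text{for some }C>0,\ q_0\in(0,1/2),\ q>0.
\end{equation}
This class contains $\log x$, $e^{-x}$ and every power of $x$ that is square integrable under the exponential law. Let $\varphi_f(\vartheta)=\int_0^\infty f(x)\vartheta e^{-\vartheta x}\dd x$, so that $\varphi_f'(\vartheta)=-\int_0^\infty xf'(x)e^{-\vartheta x}\dd x$. The moment estimator $\hat\theta_f$ is a solution $\vartheta>0$ of
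\[
\varphi_f(\vartheta)=\bar f_n:=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}f(\hat Z_{nt}),
\]
chosen closest to $\tilde\theta$ if there are several. For strictly monotone $f$ there is at most one solution.

\subsection{A least squares estimator}

By \eqref{eq:ei}, $\hat L_n(x)$ should be close to $\theta x$, and we fit this line by generalized least squares. For an integer $m=m_n\ge3$, let
\[
d=\lfloor m\log m\rfloor,\qquad x_j=j/m,\qquad
\bm x=(x_1,\dots,x_d)^\top,\qquad \hat{\bm L}=(\hat L_n(x_1),\dots,\hat L_n(x_d))^\top.
\]
For $1\le i<k$, let $\hat N_i(x)=\#\{s\in I_i:\hat V_s\le x\}$. Let $\hat J_i(x)$ equal $\ind(\hat Z_{n,(i-1)b+1}>x)$ for disjoint blocks and $b^{-1}\sum_{t\in I_i}\ind(\hat Z_{nt}>x)$ for sliding blocks. Define a $d\times d$ matrix $\hat{\bm K}$ by
\[
\hat\psi_i(x)=1-e^{\tilde\theta x}\hat J_i(x)-\tilde\theta\{\hat N_i(x)-x\},\qquad
\hat{\bm K}_{jl}=\frac1k\sum_{\substack{1\le i,i'<k\\|i-i'|\le2}}\hat\psi_i(x_j)\hat\psi_{i'}(x_l).
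\]
The estimator and its estimated variance are
\[
\ls=\hat{\bm w}^\top\hat{\bm L},\qquad
\hat\sigma_n^2=\hat{\bm w}^\top\hat{\bm K}\hat{\bm w},\qquad\text{where}\quad
\hat{\bm w}=\frac{(\hat{\bm K}+m^{-3}\mathrm{Id})^{-1}\bm x}{\bm x^\top(\hat{\bm K}+m^{-3}\mathrm{Id})^{-1}\bm x}.
\]
The counts $\hat N_i$ enter only through the weights. The proof of Theorem~\ref{thm:ls} shows that $\ls$ is asymptotically equivalent to a linear combination of the $\hat L_n(x_j)$ with deterministic weights.

\section{Mathematical preliminaries}\label{sec:cond}

Let $N_n^{(x)}=\sum_{s\le n}\ind(U_s>1-x/n)$. For $c_0\in(0,1)$, put $U_s^{c_0}=U_s\ind(U_s>1-c_0)$, and let $\alpha(\ell)$ be the strong mixing coefficient of $(U_s^{c_0})_s$ at lag $\ell$.

\begin{cond}\label{c:basic}\leavevmode
\begin{enumerate}
\item[(i)] There are $\theta\in(0,1]$ and integer-valued random vectors $(\xi_1^{(z)},\xi_2^{(z)})$, $z\in(0,1]$, with $\xi_1^{(z)}\ge1$ and $\xi_1^{(z)}\ge\xi_2^{(z)}\ge0$, such that for all $x\ge y>0$ the vector $(N_n^{(x)},N_n^{(y)})$ converges weakly to the compound Poisson law with rate $\theta x$ and jumps distributed as $(\xi_1^{(y/x)},\xi_2^{(y/x)})$.
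\item[(ii)] There are $\delta,C>0$ such that $\E[(N_n^{(x)})^{2+\delta}]\le Cx$ for all $n$ and all $x\in(0,1]$.
\item[(iii)] For some $c_0\in(0,1)$ and $\eta\ge3(2+\delta)/\delta$, one has $\alpha(\ell)=O(\ell^{-\eta})$. Moreover, $k\to\infty$ and $k=o(b^2)$.
\end{enumerate}
\end{cond}

\begin{cond}[Integrability and bias for $\hat\theta_f$]\label{c:f}
One has $\E f(Z_{n1})=\varphi_f(\theta)+o(k^{-1/2})$. If $q>2$ in \eqref{eq:class}, then also $\E Z_{n1}^{2q}=O(1)$.
\end{cond}

\begin{cond}[Bias for $\ls$]\label{c:ls}
With $B_n(m)=\sup_{0\le x\le1+\log m}|S_n(x)-e^{-\theta x}|$, one has $m_n\to\infty$ and $m_n^4\sqrt k\,B_n(m_n)\to0$.
\end{cond}

\begin{cond}[No clustering]\label{c:none}
There are $\rho\in(0,1]$ and $C>0$ such that
\begin{enumerate}
\item[(i)] $\E[N_n^{(x)}(N_n^{(x)}-1)]\le Cx^{1+\rho}$ for all $n$ and all $x\in(0,1]$;
\item[(ii)] $\sup_{x\ge0}|S_n(x)-e^{-x}|=O(k^{-1/2-\rho})$.
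\end{enumerate}
\end{cond}

Condition~\ref{c:basic} follows from items (i)--(iii) of Condition 3.1 in BJ; for the compound Poisson limit, see \citet[Section 3]{Rob09}. For their three types of moment functions, Condition~\ref{c:f} is their bias condition, together with a consequence of their integrability condition when $p<1/2$. Their Conditions 3.1(iv)--(vi), 3.2(i) and 3.4 are not used.

Condition~\ref{c:ls} holds for $m_n=\lceil\log k\rceil$ whenever the error in \eqref{eq:ei} is uniformly $O(k^{-1/2-\rho})$ for some $\rho>0$. Condition~\ref{c:none} is used only for the faster rate. Its first part is a quantitative form of Leadbetter's condition $D'$. It holds, for instance, for finitely dependent series with $\Pro(U_1\wedge U_j>1-v)=O(v^{1+\rho})$ for each $j\ge2$. For independent data, its second part holds if $k^{1/2+\rho}=O(b)$.

We now introduce the limiting covariance. Comparing the marginal limits in Condition~\ref{c:basic}(i), and using (ii) for uniform integrability, one sees that the law of the cluster size $\xi=\xi_1^{(z)}$ does not depend on $z$, has finite variance, and satisfies
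\begin{equation}\label{eq:xi}
\theta\E\xi=1,\qquad \theta\E\xi_2^{(z)}=z,\qquad \Pro(\xi_2^{(z)}>0)=z.
\end{equation}
Let $\kappa=\theta^2\Var\xi$ be its squared coefficient of variation. If $\theta=1$, then $\kappa=0$. Define
\[
a_{\djb}(u)=e^u-1-u,\qquad a_{\slb}(u)=\frac2u\Big(e^u-1-u-\frac{u^2}2\Big),\qquad
\beta_{\djb}=1,\qquad\beta_{\slb}=\frac23,
\]
and write $a$ and $\beta$ for either choice. The power series show that $a$ is convex, that $a'(u)\ge\beta u$, that $a'(u)\sim\beta u$ as $u\downarrow0$, and that $a_{\slb}'\le\frac23a_{\djb}'$. Define symmetric kernels by
\begin{equation}\label{eq:K}
\begin{aligned}
K(x,y)&=a\{\theta(x\wedge y)\}+c(x,y),\\
c(x,zx)&=\theta^2x\big\{\theta\E[\xi_1^{(z)}\xi_2^{(z)}]-\E[\xi_1^{(z)}\ind(\xi_2^{(z)}>0)]\big\},\qquad z\in(0,1].
\end{aligned}
\end{equation}
Then $c(x,x)=\theta\kappa x$. The quantity $K(x,x)/x^2$ is the asymptotic variance of the single-level estimator in \citet[Corollary 4.3]{RSF09}. For disjoint blocks, the corresponding Gaussian process appears in \citet[Corollary 4.2]{Rob09}.

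Let $\mathcal M$ be the space of signed Radon measures $\mu$ on $(0,\infty)$ with $\|\mu\|:=\int\sqrt x\,e^{\theta x/2}\dd|\mu|(x)<\infty$. Set
\begin{equation}\label{eq:star}
Q(\mu)=\iint K(x,y)\dd\mu(x)\dd\mu(y),\qquad
\sigma_*^2=\inf\Big\{Q(\mu):\mu\in\mathcal M,\ \int x\dd\mu(x)=1\Big\}.
\end{equation}
The kernel $K$ is positive semidefinite by Lemma~\ref{l:cov}, and $K(x,x)\le Cxe^{\theta x}$. Hence $\sqrt Q$ is a seminorm with $\sqrt{Q(\mu)}\le C\|\mu\|$.

Finally, we need a finite-sample version of $K$. For all $i\ge1$, define $N_i$, $J_i$ and $\psi_i$ like $\hat N_i$, $\hat J_i$ and $\hat\psi_i$, with $V_s$, $Z_{nt}$ and $\theta$ in place of $\hat V_s$, $\hat Z_{nt}$ and $\tilde\theta$. Put
\[
W_n(x)=\frac1{\sqrt k}\sum_{i=1}^k\{\psi_i(x)-\E\psi_i(x)\},\qquad K_n(x,y)=\Cov\{W_n(x),W_n(y)\},
\]
and let $\Delta_n(m)=\max_{j,l\le d}|K_n(x_j,x_l)-K(x_j,x_l)|$. By Lemma~\ref{l:cov}, $\Delta_n(m)\to0$ for each fixed $m$.

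\section{Asymptotic results}\label{sec:asy}

\begin{thm}\label{thm:clt}
Let $f\in\mathcal F$ with $\varphi_f'(\theta)\ne0$. Under Conditions~\ref{c:basic} and~\ref{c:f},
\[
\sqrt k(\hat\theta_f-\theta)\wto\Nor(0,\sigma_f^2),\qquad
\sigma_f^2=Q(\mu_f),\qquad \mathrm d\mu_f(x)=\frac{f'(x)e^{-\theta x}}{-\varphi_f'(\theta)}\dd x.
\]
\end{thm}

For $t>0$, let $\Ic(t)=\int_0^\infty\{a'(u)+t\}^{-1}\dd u$. Then $\Ic(t)\sim\beta^{-1}\log(1/t)$ as $t\downarrow0$. For disjoint blocks, $\Ic(t)=\log(t)/(t-1)$, with $\Ic(1)=1$.

\begin{thm}\label{thm:bound}
Suppose that Condition~\ref{c:basic} holds.
\begin{enumerate}
\item[(a)] One has $\sigma_*^2=\inf\{\sigma_f^2:f\in\mathcal F,\ \varphi_f'(\theta)\ne0\}$. It suffices to consider linear combinations of the functions $x^{1/p}$ with $p\in[1,2]$. In \eqref{eq:star}, it suffices to consider finitely supported $\mu$.
\item[(b)] If $\kappa>0$ and $c(x,y)=\theta\kappa(x\wedge y)$, then $\sigma_*^2=\theta^2/\Ic(\kappa)$. The infimum is attained for $f'(x)=e^{\theta x}a''(\theta x)/\{a'(\theta x)+\kappa\}^2$.
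\item[(c)] In general, $\sigma_*^2=0$ if and only if $\kappa=0$. If $\kappa>0$, then
\[
\sigma_*^2\le\theta^2\Big\{\frac1{\Ic(\kappa)}+\frac4{\Ic(\kappa)^2}\Big\}
\qquad\text{and}\qquad\sigma_{*,\slb}^2<\sigma_{*,\djb}^2.
\]
\item[(d)] The CFG, madogram and root estimators satisfy $\sigma_f^2>\sigma_*^2$. The only possible exceptions are $p=1$ for disjoint blocks and $p=1/2$ for sliding blocks, where equality requires $\sigma_*^2=\theta^2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:ls}
Suppose that Condition~\ref{c:basic} holds. There is $\gamma_0>0$, depending only on $\delta$, such that the following holds whenever $m_n=O(k^{\gamma_0})$ and Condition~\ref{c:ls} is satisfied.
\begin{enumerate}
\item[(a)] There are numbers $\sigma_n^2\ge0$ with $\limsup_n\sigma_n^2\le\sigma_*^2$ such that $\hat\sigma_n^2-\sigma_n^2=o_\Pro(1)$ and
\[
\E\exp\{\mathrm it\sqrt k(\ls-\theta)\}-\exp(-t^2\sigma_n^2/2)\to0,\qquad t\in\mathbb R.
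\]
\item[(b)] If also $m_n^4\Delta_n(m_n)\to0$, then
\[
\sqrt k(\ls-\theta)\wto\Nor(0,\sigma_*^2),\qquad \sqrt k(\ls-\theta)/\hat\sigma_n\wto\Nor(0,1).
\]
If in addition $\kappa=0$, then $\sqrt{k\log m_n}\,(\ls-\theta)\wto\Nor(0,\beta\theta^2)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:rate}
Suppose that Conditions~\ref{c:basic} and~\ref{c:none} hold, so that $\theta=1$. There is $\gamma_1>0$, depending only on $\delta$ and $\rho$, such that for $m_n=\lfloor k^\gamma\rfloor$ with $0<\gamma\le\gamma_1$,
\[
\sqrt{k\log k}\,(\ls-1)\wto\Nor(0,\beta/\gamma),\qquad \sqrt k(\ls-1)/\hat\sigma_n\wto\Nor(0,1).
\]
\end{thm}

Suppose only that Condition~\ref{c:basic} holds and that $\sqrt k\,B_n(m)\to0$ for every fixed $m$, a bias condition of the kind used by \citet{Rob09}. By a diagonal argument, all assumptions of Theorem~\ref{thm:ls}(b) then hold for every sufficiently slowly diverging $m_n$. Part (a) shows that an explicit choice such as $m_n=\lceil\log k\rceil$ loses nothing in variance, provided Condition~\ref{c:ls} holds for it. By Theorem~\ref{thm:bound}(a), the bound can also be approached arbitrarily closely using only the bias conditions of BJ for $p\in[1,2]$.

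\begin{rem}
The bound applies to every estimator of the form $g(\bar f_{1,n},\dots,\bar f_{l,n})$, where the $f_j\in\mathcal F$ satisfy Condition~\ref{c:f}, $g$ is differentiable, and $g(\varphi_{f_1}(\vartheta),\dots,\varphi_{f_l}(\vartheta))=\vartheta$ near $\theta$. Indeed, by \eqref{eq:goal} below and the delta method, such an estimator has asymptotic variance $\sigma_f^2$ with $f=\sum_j(\partial_jg)f_j$.
\end{rem}

\begin{rem}
For $f=\log$, the substitution $y=zx$ turns $Q(\mu_f)$ into the variances of Theorem 4.1 in BJ. For the sliding blocks madogram estimator at $\theta=1$, we obtain $32\log(4/3)-9\approx0.206$. The larger value $0.325$ in the arXiv version of BJ arises because the subtracted term in their Theorem 4.2 lacks the delta method factor $(1+\theta)^4$.
\end{rem}

\section{Examples: processes with geometric clusters}\label{sec:ex}

\subsection{The max-autoregressive process}

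Let $X_s=\max\{(1-\theta)X_{s-1},\theta Y_s\}$ be stationary, with independent standard Fr\'echet variables $Y_s$. By Section 5 of BJ, Condition~\ref{c:basic} holds when $k\to\infty$ and $k=o(b^2)$, and $S_n(x)=(1-x/b)^{1+\theta(b-1)}$ for $0\le x\le b$. Thus $B_n(m)=O(1/b)$ uniformly in $m$. Inserting their expressions for the cluster moments into \eqref{eq:K} gives
\begin{equation}\label{eq:geo}
\kappa=1-\theta,\qquad c(x,y)=\theta(1-\theta)(x\wedge y).
\end{equation}
For $\theta<1$, Theorem~\ref{thm:bound}(b) yields $\sigma_{*,\djb}^2/\theta^2=\theta/\log\{1/(1-\theta)\}$. This is the logarithmic mean of $1$ and $1-\theta$, whereas the PML estimator gives their arithmetic mean. The table lists the disjoint blocks variances divided by $\theta^2$. In this model the gain is moderate unless $\theta$ is close to one.
\begin{center}
\begin{tabular}{l|ccccc}
\hline
$\theta$&0.5&0.75&0.9&0.99&1\\\hline
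PML&0.750&0.625&0.550&0.505&0.500\\
CFG&0.952&0.605&0.397&0.273&0.259\\
Least squares&0.721&0.541&0.391&0.215&0\\\hline
\end{tabular}
\end{center}

\subsection{The repetition process and a minimax bound}

Let $Y_t$ be uniform on $(0,1)$ and $A_t$ be Bernoulli with parameter $\vartheta\in(0,1]$, all independent. Define
\[
X_1=Y_1,\qquad X_t=A_tY_t+(1-A_t)X_{t-1},\quad t\ge2.
\]
This is the first-order mixture autoregression of \citet{JL83}, with uniform margins. For $\vartheta=1$ the observations are independent. We write $\E_\vartheta$ for expectation in this model.

The series consists of runs with independent geometric lengths and independent values. Hence Condition~\ref{c:basic}(i) holds with $\theta=\vartheta$ and geometric $\xi$, where $\xi_2^{(z)}$ is $\xi$ times an independent Bernoulli variable with parameter $z$. This again gives \eqref{eq:geo}. With $\ell_t=\min\{l\ge1:A_{t+l}=1\}$, one has $N_n^{(x)}\le\sum_{t\le n}\ell_t\ind(Y_t>1-x/n)$. Minkowski's inequality, applied conditionally on the $Y_t$, gives Condition~\ref{c:basic}(ii) with $\delta=1$. Finally, $\alpha(\ell)\le(1-\vartheta)^\ell$ and $S_n(x)=(1-x/b)(1-\vartheta x/b)^{b-1}$ for $0\le x\le b$.

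\begin{thm}\label{thm:minimax}
Suppose that $k\to\infty$ and $k\log^2k=o(b)$. Fix $\theta\in(0,1]$ and put
\[
(\nu_n,v)=\begin{cases}\big(\sqrt k,\ \theta^3/\log\{1/(1-\theta)\}\big),&\theta<1,\\[2pt]
\big(\sqrt{k\log k},\ 2\big),&\theta=1.\end{cases}
\]
For $h>0$, let
\[
\mathcal R_n(h)=\inf_{\check\theta_n}\ \sup_{\theta-h/\nu_n\le\vartheta\le\theta}\E_\vartheta\min\{\nu_n^2(\check\theta_n-\vartheta)^2,h^2\},
\]
where the infimum is over all functions $\check\theta_n$ of the disjoint blocks sample $(\hat Z_{nt})_{t\in\mathcal T}$. Then
\[
\Big(\frac1v+\frac{4\pi^2}{h^2}\Big)^{-1}\le\liminf_{n\to\infty}\mathcal R_n(h)\le\limsup_{n\to\infty}\mathcal R_n(h)\le v.
\]
\end{thm}

Letting $h\to\infty$ identifies $v$ as the local asymptotic minimax risk. For $\theta<1$, it equals $\sigma_{*,\djb}^2$. For $\theta=1$, the rate in Theorem~\ref{thm:rate} is the local minimax rate for the disjoint blocks sample. We do not claim that $\ls$ attains the constant $2$. A different estimator that does so is given in the proof.

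\section{Conclusion}\label{sec:concl}

The rank-based moment estimators of the extremal index share one limit theorem and one variance bound. The bound is attainable, and it vanishes precisely for deterministic cluster sizes, in which case the rate $\sqrt k$ is not optimal.

Three questions remain open. First, Theorem~\ref{thm:minimax} has not been extended to other cluster distributions or to the whole range $k=o(b^2)$. Second, we have no lower bound for arbitrary functions of the sliding blocks sample, whose multiplicities carry information on distances shorter than $b$. Third, the results are asymptotic, and the choice of $m_n$ in finite samples has not been studied.

\appendix

\section{Proofs of Theorems~\ref{thm:clt}--\ref{thm:rate} and~\ref{thm:minimax}}\label{app:proofs}

All inequalities are asserted for sufficiently large $n$. Constants $C$ do not depend on $n$ or on the levels $x,y$. Exponents $\varepsilon>0$ depend only on $\delta$. Both may change from line to line. With $\lambda\in(0,\theta]$ from Lemma~\ref{l:tail}, let $T=4\lambda^{-1}\log k$, and note that $2T<c_0b$. Define
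\begin{gather*}
e_n(x)=\frac1{\sqrt k}\sum_{i=1}^k\{N_i(x)-x\},\qquad
G_n(x)=\frac1{\sqrt k}\sum_{i=1}^k\{J_i(x)-S_n(x)\},\\
D_n(x)=\sqrt k\{\hat S_n(x)-S_n(x)\},
\end{gather*}
so that $W_n(x)=-e^{\theta x}G_n(x)-\theta e_n(x)$ for $x\le b$. Define the remainder $R_n$ by
\begin{equation}\label{eq:R}
D_n(x)=G_n(x)+\sqrt k\big\{S_n\big(x-e_n(x)/\sqrt k\big)-S_n(x)\big\}+R_n(x).
\end{equation}
The main tool is Lemma~\ref{l:rank}, which bounds $\E|D_n(x)|$ and $\E|R_n(x)|$ at each fixed $x$. Integrating these bounds replaces the weighted weak convergence of $e_n$ that BJ assume.

The effect of ranking is controlled by monotonicity. Let $\Lambda_n(y)=k^{-1}\#\{s\le n:V_s<y\}$. For fixed $y\in[0,b]$, almost surely $\Lambda_n(y)=y+e_n(y)/\sqrt k$. Also, almost surely, $\hat V_s=\frac n{n+1}\{\Lambda_n(V_s)+1/k\}$. Consequently, if $x\le b$ and
\begin{equation}\label{eq:bracket}
\Lambda_n(y^-)\le x-1/k,\qquad\Lambda_n(y^+)>x,
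\end{equation}
then, for all $s\le n$,
\begin{equation}\label{eq:sand1}
V_s\le y^-\ \Longrightarrow\ \hat V_s\le x\ \Longrightarrow\ V_s\le y^+.
\end{equation}
The averages $|\mathcal T|^{-1}\sum_{t\in\mathcal T}\ind(Z_{nt}>y)$ and $k^{-1}\sum_{i\le k}J_i(y)$ differ by at most $1/k$. Hence \eqref{eq:bracket} also implies
\begin{equation}\label{eq:sand2}
S_n(y^+)+\frac{G_n(y^+)}{\sqrt k}-\frac1k\le\hat S_n(x)\le S_n(y^-)+\frac{G_n(y^-)}{\sqrt k}+\frac1k.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clt}}

For a function $g$, write $\mu^g$ for the measure $g(x)e^{-\theta x}\dd x$. We show that
\begin{equation}\label{eq:goal}
\sqrt k\{\bar f_n-\E f(Z_{n1})\}=\int_0^\infty f'(x)D_n(x)\dd x\wto\Nor\big(0,Q(\mu^{f'})\big),
\end{equation}
where the equality is Fubini's theorem.

\emph{Step 1: step functions.} Fix $0<u<u'<\infty$. We claim that
\begin{equation}\label{eq:lin}
\int_u^{u'}\Big[\sqrt k\big\{S_n\big(x-e_n(x)/\sqrt k\big)-S_n(x)\big\}-\theta e^{-\theta x}e_n(x)\Big]\dd x=o_\Pro(1).
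\end{equation}
Partition $[u,u']$ into cells $[s,s']$ of length at most $h$, and replace $e_n(x)$ by $e_n(s)$ on each cell. Since $S_n$ is $1$-Lipschitz, \eqref{eq:incr} shows that the resulting $L^1$-error is at most a constant, depending on $u'$, times $h^{\tau/2}+k^{-1/2}$. With $t=e_n(s)/\sqrt k=O_\Pro(k^{-1/2})$,
\[
\int_s^{s'}\{S_n(x-t)-S_n(x)\}\dd x=\int_{s-t}^sS_n-\int_{s'-t}^{s'}S_n=t\{S_n(s)-S_n(s')\}+O(t^2).
\]
Moreover, $S_n(s)-S_n(s')\to\int_s^{s'}\theta e^{-\theta x}\dd x$. Letting $n\to\infty$ and then $h\downarrow0$ proves \eqref{eq:lin}.

Let $g$ be a step function with compact support in $(0,\infty)$. By \eqref{eq:R}, \eqref{eq:lin} and Lemma~\ref{l:rank}(a),
\[
\int gD_n=-\int W_n\dd\mu^g+o_\Pro(1).
\]
The right-hand side converges weakly to $\Nor(0,Q(\mu^g))$, by Lemma~\ref{l:local}(c) with $Y_i=\int\psi_i\dd\mu^g$ and by Lemma~\ref{l:cov}.

\emph{Step 2: approximation.} By Lemma~\ref{l:rank}(b) and \eqref{eq:class},
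\[
\limsup_{n\to\infty}\E\int_0^T|f'-g|\,|D_n|\le C\int_0^\infty|f'(x)-g(x)|\sqrt x\,e^{-\lambda x/2}\dd x,
\]
because the other terms in that lemma contribute $O(k^{q_0-1/2}\log k+k^{-\varepsilon}T^q)=o(1)$. The integral on the right bounds $\|\mu^{f'}-\mu^g\|$, and it can be made arbitrarily small by the choice of $g$.

By Lemma~\ref{l:rank}(c), with probability tending to one,
\[
\int_T^\infty|f'D_n|\le C\sqrt k\int_T^bx^{q-1}S_n(x)\dd x.
\]
For $q\le2$, Lemma~\ref{l:tail} bounds this by $C\sqrt k(Te^{-\lambda T}+1/b)=o(1)$. For $q>2$, it is at most
\[
C\sqrt k\,\E[Z_{n1}^q\ind(Z_{n1}>T)]\le C\{kS_n(T)\}^{1/2}=o(1),
\]
by Condition~\ref{c:f} and Lemma~\ref{l:tail}. Now \eqref{eq:goal} follows from the approximation theorem for weak convergence \citep[Theorem 25.5]{Bil79}.

\emph{Step 3: inversion.} The function $\varphi_f$ is continuously differentiable, and it is invertible near $\theta$. The pilot estimator is consistent by Lemma~\ref{l:rank}(b) at $x=1$. With probability tending to one, $\hat\theta_f$ is therefore the local inverse of $\varphi_f$ evaluated at $\bar f_n$. The theorem follows from \eqref{eq:goal}, Condition~\ref{c:f} and the delta method.\qed

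\subsection{Proof of Theorem~\ref{thm:bound}}

We begin with a representation of $c$. By Lemma~\ref{l:cov} with $I=I'$, the limiting covariances and cross-covariance of the processes $-e^{\theta x}\ind(N_1(x)=0)$ and $N_1(x)$ are $e^{\theta(x\wedge y)}-1$, $r_2$ and $r_1$. The kernels $r_1,r_2$ are homogeneous of order one. Replacing $(x,y)$ by $(tx,ty)$, dividing by $t$ and letting $t\downarrow0$ preserves positive semidefiniteness. Hence there are centered jointly Gaussian processes $\mathsf M,\mathsf N$ with
\[
\E[\mathsf M(x)\mathsf M(y)]=\theta(x\wedge y),\quad
\E[\mathsf N(x)\mathsf M(y)]=r_1(x,y),\quad
\E[\mathsf N(x)\mathsf N(y)]=r_2(x,y).
\]
The process $\mathsf C=\mathsf M-\theta\mathsf N$ has covariance $c$. In particular, $|c(x,y)|\le\theta\kappa\sqrt{xy}$.

For $\mu\in\mathcal M$, put $w(x)=\mu([x,\infty))$. Fubini's theorem gives $\int x\dd\mu=\int_0^\infty w$ and $Q=Q_a+Q_c$, where
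\[
Q_a(\mu)=\theta\int_0^\infty w(x)^2a'(\theta x)\dd x,\qquad Q_c(\mu)=\iint c\dd\mu\dd\mu\ge0.
\]
For $t>0$, let $\mu_t$ be the positive measure with
\[
w(x)=\frac{\theta}{\Ic(t)\{a'(\theta x)+t\}}.
\]
Its density is $O\{(1+x)e^{-\theta x}\}$. Thus $\mu_t\in\mathcal M$, and $\int x\dd\mu_t=1$.

We also need a first-order condition. If $\int x\dd\mu=1$, then $Q\{\mu+t(\delta_x-x\mu)\}\ge\sigma_*^2$ for all real $t$, where $\delta_x$ is the point mass at $x$. The discriminant of this quadratic in $t$ yields
\begin{equation}\label{eq:foc}
\Big|\int K(x,y)\dd\mu(y)-xQ(\mu)\Big|^2\le\{Q(\mu)-\sigma_*^2\}\,Q(\delta_x-x\mu).
\end{equation}

(a) Since $K$ is continuous, $x\mapsto\delta_x$ is continuous for the seminorm $\sqrt{Q(\mu)}+|\int x\dd\mu|$, which is at most $C\|\mu\|$. Truncation and Riemann sums therefore approximate any $\mu\in\mathcal M$ by finitely supported measures in this seminorm. Local averaging approximates these in turn by measures $\mu^g$, where $g$ is a step function with compact support. After renormalization, this proves the first and the last assertion.

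For the remaining assertion, it suffices to show that the functions $x^{s-1}$, $s\in[1/2,1]$, span a dense subspace of $L^1(\sqrt xe^{-\theta x/2}\dd x)$. Let $g$ be a bounded function that annihilates them. Then $s\mapsto\int g(x)x^{s-1/2}e^{-\theta x/2}\dd x$ is analytic for $\operatorname{Re}s>-1/2$ and vanishes on an interval, so it vanishes identically. Uniqueness of the Fourier transform in the variable $\log x$ gives $g=0$ almost everywhere. Density follows from the Hahn--Banach theorem.

(b) Here $Q(\mu)=\theta\int w(x)^2\{a'(\theta x)+\kappa\}\dd x$. The Cauchy--Schwarz inequality gives $1=(\int w)^2\le Q(\mu)\Ic(\kappa)/\theta^2$. Equality holds for $\mu_\kappa$, which equals $\mu_f$ for the stated $f\in\mathcal F$.

(c) \emph{Upper bound.} Let $t>0$ and $t\ge\kappa$. Then $Q_a(\mu_t)\le\theta^2/\Ic(t)$. Since $a'(u)\ge\beta u$,
\[
\int\sqrt x\dd\mu_t=\frac{\sqrt\theta}{\Ic(t)}\int_0^\infty\frac{\mathrm du}{2\sqrt u\{a'(u)+t\}}\le\frac{\pi\sqrt\theta}{2\Ic(t)\sqrt{\beta t}}.
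\]
Therefore $Q_c(\mu_t)\le\theta\kappa(\int\sqrt x\dd\mu_t)^2\le4\theta^2/\Ic(t)^2$. If $\kappa>0$, take $t=\kappa$. If $\kappa=0$, letting $t\downarrow0$ gives $\sigma_*^2=0$.

\emph{Positivity for $\kappa>0$.} By \eqref{eq:xi} and the Cauchy--Schwarz inequality, the function
\[
g(z)=r_1(1,z)-z=\theta\E[(\xi_1^{(z)}-\xi_2^{(z)})\ind(\xi_2^{(z)}>0)],\qquad z\in(0,1],
\]
satisfies $0\le g(z)\le C\sqrt z$. It is continuous by Lemma~\ref{l:cov}.

Suppose that $g\equiv0$. Then $\xi_1^{(z)}\xi_2^{(z)}=(\xi_2^{(z)})^2$ almost surely. For $y\le x$, it follows that $r_1(x,y)=y$ and that $r_2(x,y)$ is the variance of the weak limit of $N_n^{(y)}$, which is $r_2(y,y)$. Thus $c(x,y)=c(y,y)=\theta\kappa y$, and (b) applies.

Otherwise, $g_0=\int_0^1g(z)z^{-1}\dd z\in(0,\infty)$. Define the mean square integral
\[
\Xi=-\frac1{\theta g_0}\int_0^1\frac{\mathsf M(y)}y\dd y.
\]
The covariance $\E[\mathsf C(x)\mathsf M(y)]$ is zero for $y\ge x$ and equals $-\theta xg(y/x)$ for $y<x$. Hence
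\[
h(x):=\E[\mathsf C(x)\Xi]=\frac x{g_0}\int_0^{1\wedge(1/x)}\frac{g(z)}z\dd z.
\]
This function is Lipschitz, and $h(x)=x$ on $(0,1]$. For finitely supported $\mu$ with $\int x\dd\mu=1$, two applications of the Cauchy--Schwarz inequality give
\[
1=\int h\dd\mu+\int_1^\infty(1-h')w
\le\|\Xi\|_2\sqrt{Q_c(\mu)}+C\sqrt{Q_a(\mu)}\Big\{\int_1^\infty\frac{\mathrm dx}{a'(\theta x)}\Big\}^{1/2}\le C\sqrt{Q(\mu)}.
\]
By (a), $\sigma_*^2>0$.

\emph{Sliding versus disjoint blocks.} We have $Q_{\slb}\le Q_{\djb}-Q_{a,\djb}/3$. Suppose that both infima equal $\sigma^2>0$, and let $\mu^{(j)}$ be a minimizing sequence for $Q_{\djb}$. Then $Q_{a,\djb}(\mu^{(j)})\to0$. By \eqref{eq:foc} and the Cauchy--Schwarz inequality,
\[
\sigma^2x=\lim_j\int K_{\djb}(x,y)\dd\mu^{(j)}(y)
\le\lim_j\Big[\{a_{\djb}(\theta x)Q_{a,\djb}(\mu^{(j)})\}^{1/2}+\{\theta\kappa xQ_c(\mu^{(j)})\}^{1/2}\Big]=\sigma\sqrt{\theta\kappa x}.
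\]
This is false for large $x$.

(d) Suppose that $\mu=\mu_f$ attains the infimum. Then $\sigma_*^2\ge Q_a(\mu)>0$, and \eqref{eq:foc} gives
\[
\sigma_*^2x=\int K(x,y)\dd\mu(y)=\theta\int_0^xw(t)a'(\theta t)\dd t+O(\sqrt x).
\]
Thus $\theta w(x)a'(\theta x)$ has Ces\`aro limit $\sigma_*^2\in(0,\infty)$ as $x\to\infty$. For the madogram estimator it tends to zero, a contradiction. In the other cases $f'(x)$ is proportional to $x^{s-1}$, with $s=0$ for the CFG estimator and $s=1/p$ for the root estimators. Then
\[
w(x)\sim\frac{\theta(\theta x)^{s-1}e^{-\theta x}}{\Gamma(1+s)},\qquad a_{\djb}'(u)\sim e^u,\qquad a_{\slb}'(u)\sim\frac{2e^u}u.
\]
A finite positive limit requires $s=1$ for disjoint blocks and $s=2$ for sliding blocks. In both cases the limit is $\theta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Call a random sequence \emph{small} if it is $O_\Pro(m^{C'}k^{-\varepsilon})$ with exponents $C',\varepsilon>0$ that depend only on $\delta$. Smallness is preserved under multiplication by fixed powers of $m$ and $\log k$. Only finitely many small sequences occur below. We may therefore choose $\gamma_0<1/4$ so that all of them are $o_\Pro(m^{-3})$, and so that $m^4=o(k^{(\delta\wedge1)/40})$. The grid lies in $[k^{-1/4},T]$. On it, $e^{\theta x}\le m$ and, by Lemma~\ref{l:local}(b), $\|\psi_1(x)\|_{2+\delta}\le Cm$.

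\emph{Step 1: linearization.} Summing the bounds of Lemmas~\ref{l:local}(b) and~\ref{l:rank}(a) over the grid shows that $\max_j(|e_n(x_j)|+|G_n(x_j)|)=O_\Pro(dT)$ and that $\max_j|R_n(x_j)|$ is small. With probability tending to one, all points $x_j-e_n(x_j)/\sqrt k$ lie in $[0,1+\log m]$. Then \eqref{eq:R} gives, uniformly on the grid,
\[
e^{\theta x}\hat S_n(x)=e^{\theta e_n(x)/\sqrt k}+e^{\theta x}\frac{G_n(x)+R_n(x)}{\sqrt k}+O\{mB_n(m)\}.
\]
Expanding the exponential and the logarithm and using Condition~\ref{c:ls}, we obtain
\begin{equation}\label{eq:Llin}
\max_{j\le d}\big|\sqrt k\{\hat L_n(x_j)-\theta x_j\}-W_n(x_j)\big|=o_\Pro(m^{-3}).
\end{equation}
Since $x_m=1$, the difference $\tilde\theta-\theta$ is small.

\emph{Step 2: covariance estimation.} Let $\bm K_n$ and $\bm K$ be the restrictions of $K_n$ and $K$ to the grid, and put $h=k^{-1/4}$. By Chebyshev's inequality, \eqref{eq:bracket} holds with $y^\pm=x\pm h$ at all grid points, outside an event of probability $O(dT^2k^{-1/2})=o(1)$. In that case \eqref{eq:sand1} gives
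\[
|\hat N_i(x)-N_i(x)|\le N_i(x+h)-N_i(x-h),\qquad|\hat J_i(x)-J_i(x)|\le J_i(x-h)-J_i(x+h).
\]
By \eqref{eq:incr0}, the right-hand sides have second moments $O(T^2h^\tau)$. Together with Step 1, this shows that $\max_jk^{-1}\sum_{i<k}\{\hat\psi_i(x_j)-\psi_i(x_j)\}^2$ is small. By the Cauchy--Schwarz inequality, replacing $\hat\psi_i$ by $\psi_i$ changes $\hat{\bm K}$ by a small amount.

For grid points $x,y$ and $l\in\{0,1,2\}$, consider $Y_i=\psi_i(x)\psi_{i+l}(y)$. Then $\E|Y_i|^{1+\delta/2}\le Cm^{2+\delta}$. Truncating at $k^{1/4}$ and applying Lemma~\ref{l:local}(a) to the bounded part yields
\[
\E\Big|\frac1k\sum_{i<k-l}(Y_i-\E Y_i)\Big|\le Ck^{-1/4}+Cm^{2+\delta}k^{-\delta/8}.
\]
Moreover, $|\E\psi_i(x)|\le mB_n(m)=o(k^{-1/2})$. In view of \eqref{eq:lags}, the operator norm of $\hat{\bm K}-\bm K_n$ is small.

\emph{Step 3: the weights.} Let $\bm A=\bm K_n+m^{-3}\mathrm{Id}$ and $s_n^2=(\bm x^\top\bm A^{-1}\bm x)^{-1}$. The vector $\bm w_n=s_n^2\bm A^{-1}\bm x$ minimizes $\bm w^\top\bm A\bm w$ subject to $\bm w^\top\bm x=1$, and the minimum is $s_n^2$. Put $\sigma_n^2=\bm w_n^\top\bm K_n\bm w_n\le s_n^2$.

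Take a finitely supported $\mu$ with $\int x\dd\mu=1$. Moving its atoms to the nearest grid points and renormalizing gives admissible vectors $\bm w$ of bounded Euclidean norm. By Lemma~\ref{l:cov}, they satisfy $\bm w^\top\bm A\bm w\to Q(\mu)$. Theorem~\ref{thm:bound}(a) now gives $\limsup s_n^2\le\sigma_*^2$. In particular,
\[
\|\bm w_n\|_1\le\sqrt d\,\|\bm w_n\|_2\le\sqrt d\,m^{3/2}s_n\le Cm^2\sqrt{\log m}.
\]
With probability tending to one, $\|\hat{\bm K}-\bm K_n\|\le m^{-3}/2$, and then
\[
\|(\hat{\bm K}+m^{-3}\mathrm{Id})^{-1}-\bm A^{-1}\|\le2m^6\|\hat{\bm K}-\bm K_n\|.
\]
Since $\bm x^\top\bm A^{-1}\bm x$ is bounded away from zero, $\|\hat{\bm w}-\bm w_n\|_1$ and $\hat\sigma_n^2-\sigma_n^2$ are small. From $\hat{\bm w}^\top\bm x=1$ and \eqref{eq:Llin}, we conclude that
\begin{equation}\label{eq:lsexp}
\sqrt k(\ls-\theta)=\sum_{j\le d}w_{nj}W_n(x_j)+o_\Pro(m^{-1/2}).
\end{equation}
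The variables $Y_i=\sum_jw_{nj}\psi_i(x_j)$ satisfy $\|Y_i\|_{2+\delta}\le Cm^3\sqrt{\log m}$. Lemma~\ref{l:local}(c) proves (a).

\emph{Step 4: proof of (b).} Let $a_j=a(\theta j/m)-a(\theta(j-1)/m)$. By convexity, $a_j\ge a(\theta/m)\ge\theta^2/(3m^2)$. For every vector $\bm w$,
\begin{equation}\label{eq:coerc}
\bm w^\top\bm K\bm w\ge\sum_{j\le d}a_j\Big(\sum_{l\ge j}w_l\Big)^2\ge\frac{\theta^2}{12m^2}\|\bm w\|_2^2,
\end{equation}
and the first inequality is an equality if $\kappa=0$. Since $\|\bm K_n-\bm K\|\le d\Delta_n(m)=o(m^{-2})$, the quadratic forms of $\bm K$, $\bm K_n$ and $\bm A$ agree up to uniform factors $1+o(1)$. Hence
\[
\sigma_n^2\sim s_n^2\sim v_m:=\min\{\bm w^\top\bm K\bm w:\bm w^\top\bm x=1\}\ge\sigma_*^2,
\]
and so $\sigma_n^2\to\sigma_*^2$.

Next, $\bm w^\top\bm x=m^{-1}\sum_j\sum_{l\ge j}w_l$. The Cauchy--Schwarz inequality and \eqref{eq:coerc} give
\[
v_m\ge\Big(\sum_{j\le d}\frac1{m^2a_j}\Big)^{-1}\sim\frac{\beta\theta^2}{\log m},
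\]
with equality in the first relation if $\kappa=0$. To see the asymptotic relation, fix $t\in(0,1)$. For $j\le tm$, one has $m^2a_j=\beta\theta^2(j-1/2)\{1+O(t)\}$. The terms with $j>tm$ have a bounded sum, because $1/a'$ is decreasing and integrable away from zero. Now let $m\to\infty$ and then $t\downarrow0$.

It follows that $1/\sigma_n=O(\sqrt{\log m})$, and hence $\hat\sigma_n/\sigma_n\to1$ in probability. Divide \eqref{eq:lsexp} by $\sigma_n$ and apply Lemma~\ref{l:local}(c) to $Y_i/\sigma_n$. This gives $\sqrt k(\ls-\theta)/\sigma_n\wto\Nor(0,1)$, which implies all assertions in (b).\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Condition~\ref{c:none}(ii) gives $\theta=1$, so $\kappa=0$. It also gives $m^4\sqrt kB_n(m)=O(m^4k^{-\rho})$. By Lemma~\ref{l:poisson}, $m^4\Delta_n(m)=O(m^6k^{-\varepsilon_1})$. Both expressions tend to zero if $\gamma\le\gamma_1:=\min(\gamma_0,\rho/5,\varepsilon_1/7)$. Apply Theorem~\ref{thm:ls}(b) and use $\log m_n\sim\gamma\log k$.\qed

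\subsection{Proof of Theorem~\ref{thm:minimax}}

All bounds below are uniform in $\vartheta\in[\theta/2,1]$.

\emph{Step 1: reduction to a coupon collector experiment.} Let $L=\lceil4\theta^{-1}k\log k\rceil$, and let $t_1,\dots,t_L$ be the positions of the $L$ largest values among $Y_1,\dots,Y_n$, in decreasing order of the values. We compare the triples $(t_j,A_{t_j},\ell_{t_j})_{j\le L}$ with an ideal sequence of independent triples. The three components of an ideal triple are independent. They are uniform on $\{1,\dots,n\}$, Bernoulli with parameter $\vartheta$, and geometric on $\{1,2,\dots\}$ with parameter $\vartheta$, respectively.

Call a configuration of $L$ triples \emph{good} if the intervals $\{t_j,\dots,t_j+\ell_{t_j}\}$ are pairwise disjoint, each lies within one block and avoids the index $1$, and every block contains some $t_j$ with $A_{t_j}=1$. Under the ideal law, a union bound shows that the configuration fails to be good with probability
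\[
O\{L^2/n+L/b+k(1-\vartheta/k)^L\}=O\{(k\log^2k)/b+1/k\}=o(1).
\]
Under the true law, the positions are drawn uniformly without replacement, independently of $(A_t)_t$. In a good configuration, the marks of different triples concern disjoint sets of the $A_t$. Its true probability is therefore its ideal probability multiplied by $n^L/\{n(n-1)\cdots(n-L+1)\}\ge1$. Hence the total variation distance between the two laws tends to zero.

On a good configuration, the largest observations form the runs that start at those $t_j$ with $A_{t_j}=1$, in this order, and each of these runs lies in one block. The sample value of block $i$, multiplied by $(n+1)/b$, equals one plus the total length of the runs that precede the first run in that block.

Continue the ideal sequence indefinitely and write its runs one after another. Each entry after the first starts a new run with probability $\vartheta$, independently, and each run is assigned to a uniformly chosen block. When $j$ blocks have been visited, the next entry belongs to a new block with probability $\vartheta u_j$, where $u_j=1-j/k$. Up to a total variation error $o(1)$, observing the sample is thus equivalent to observing independent gaps
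\[
H_j\sim\text{Geometric}(\vartheta u_j),\qquad j=1,\dots,k-1,
\]
between the ordered ranks, together with an independent uniform permutation of the blocks. The loss is bounded, so we may compute the risk in this experiment.

\emph{Step 2: lower bound.} For $\vartheta<1$, the Fisher information is
\[
\mathcal J_k(\vartheta)=\frac1{\vartheta^2}\sum_{j=1}^{k-1}\frac1{1-\vartheta u_j}\le\frac k{\vartheta^3}\log\frac1{1-\vartheta}.
\]
Project an estimator onto $[\theta-h/\nu_n,\theta]$. The untruncated loss of the projection is at most the truncated loss of the original estimator. It is therefore enough to bound the quadratic risk from below.

The van Trees inequality \citep{GL95} states that the Bayes quadratic risk is at least $(\int\mathcal J_kp+\int p'^2/p)^{-1}$ for an absolutely continuous prior density $p$ that vanishes at the endpoints of the parameter interval. Take the squared cosine density on $[\theta-h/\nu_n,\theta]$, for which $\int p'^2/p=4\pi^2\nu_n^2/h^2$. If $\theta<1$, then $\int\mathcal J_kp\le\{1+o(1)\}k/v$. If $\theta=1$, then
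\[
\int\mathcal J_kp\le\{1+o(1)\}\,k\{\log\nu_n+O(1)\}\sim\tfrac12k\log k.
\]
In both cases the bound is $\{1+o(1)\}\nu_n^2/v$, and the lower bound follows.

\emph{Step 3: upper bound.} Put $\omega_j=\ind(j\ge\sqrt k)/(1-\theta u_j)$ and
\[
\check\theta_n=2\theta-\theta^2\,\frac{\sum_j\omega_ju_jH_j}{\sum_j\omega_j}.
\]
In both cases $\sum_j\omega_j\sim\theta^2\nu_n^2/v$. The variable $u_jH_j$ has mean $1/\vartheta$ and variance $(1-\vartheta u_j)/\vartheta^2$. Hence the bias of $\check\theta_n$ is $-(\theta-\vartheta)^2/\vartheta=O(\nu_n^{-2})$. Uniformly over $j\ge\sqrt k$ and $\theta-h/\nu_n\le\vartheta\le\theta$, one has $(1-\vartheta u_j)/(1-\theta u_j)\to1$. The variance of $\check\theta_n$ is therefore $\{1+o(1)\}\theta^2/\sum_j\omega_j\sim v/\nu_n^2$.\qed

\section{Auxiliary results}\label{app:aux}

Condition~\ref{c:basic} is assumed throughout this section. We use two classical mixing inequalities. If $Y$ and $Y'$ are functions of stretches of $(U_s^{c_0})_s$ at distance at least $\ell$, then
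\begin{equation}\label{eq:dav}
|\Cov(Y,Y')|\le10\,\alpha(\ell)^{\delta/(2+\delta)}\|Y\|_{2+\delta}\|Y'\|_{2+\delta}\le C\ell^{-3}\|Y\|_{2+\delta}\|Y'\|_{2+\delta},
\end{equation}
see \citet[Lemma 3.11]{DP02}. If $Y_1,\dots,Y_j$ have modulus at most one and are functions of successive stretches at mutual distances at least $\ell$, then \citep{VR59}
\begin{equation}\label{eq:vr}
\Big|\E\prod_{i\le j}Y_i-\prod_{i\le j}\E Y_i\Big|\le16j\,\alpha(\ell).
\end{equation}

Call $(Y_i)_i$ a \emph{local sequence} if $Y_i$ is a real function, depending on $n$ but not on $i$, of $(U_s^{c_0}:s\in I_i\cup\dots\cup I_{i+3})$. For $x\le2T$, the sequences $N_i(x)$, $J_i(x)$ and $\psi_i(x)$ are local, and they involve only $I_i\cup I_{i+1}$. Put $\tau=\delta/(1+\delta)$. For $x\ge y>0$ and $z=y/x$, define
\[
r_1(x,y)=\theta x\E[\xi_1^{(z)}\ind(\xi_2^{(z)}>0)],\qquad r_1(y,x)=y,\qquad
r_2(x,y)=r_2(y,x)=\theta x\E[\xi_1^{(z)}\xi_2^{(z)}].
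\]
Then $c(x,y)=\theta(x\wedge y)-\theta r_1(x,y)-\theta r_1(y,x)+\theta^2r_2(x,y)$.

\begin{lem}\label{l:tail}
The function $S_n$ is $1$-Lipschitz on $\mathbb R$. There is $\lambda\in(0,\theta]$ such that, for every integer interval $I$ with $|I|\ge b/5$ and all $x\ge0$,
\begin{equation}\label{eq:tail}
\Pro\big(\min_{s\in I}V_s>x\big)\le Ce^{-\lambda x}+Cb^{-3}.
\end{equation}
Moreover, for $0\le x\le y<c_0b$,
\begin{equation}\label{eq:lip}
S_n(x)-S_n(y)\le C(y-x)(e^{-\lambda x}+b^{-3})+Cb^{-3}.
\end{equation}
\end{lem}

\begin{lem}\label{l:local}\leavevmode
\begin{enumerate}
\item[(a)] For a local sequence and a finite index set $A$,
\[
\Var\Big(\sum_{i\in A}Y_i\Big)\le C|A|\big(\Var Y_1+b^{-3}\|Y_1\|_{2+\delta}^2\big).
\]
\item[(b)] For $0\le x\le y\le2T$, one has $\|N_1(y)\|_{2+\delta}\le C(1+y)$ and
\begin{gather}
\E e_n(y)^2\le C(y+y^2+1/k),\qquad\E G_n(y)^2\le C(y\wedge e^{-\lambda y}+1/k),\label{eq:var}\\
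\E\{N_1(y)-N_1(x)\}^2+\E\{J_1(y)-J_1(x)\}^2\le C(1+y)^2(y-x)^\tau,\label{eq:incr0}\\
\E\{e_n(y)-e_n(x)\}^2+\E\{G_n(y)-G_n(x)\}^2\le C(1+y)^2\{(y-x)^\tau+1/k\}.\label{eq:incr}
\end{gather}
\item[(c)] Let $(Y_i)$ be local with $\|Y_1\|_{2+\delta}\le k^{(\delta\wedge1)/40}$, and let $\Sigma_n=k^{-1/2}\sum_{i\le k}(Y_i-\E Y_i)$. Then $\E e^{\mathrm it\Sigma_n}-e^{-t^2\Var(\Sigma_n)/2}\to0$ for every $t\in\mathbb R$.
\end{enumerate}
\end{lem}

\begin{lem}\label{l:cov}
Let $I,I'$ be intervals of $b$ consecutive integers with $|I\cap I'|/b\to\zeta$. Let $x^{(n)}\to x>0$ and $y^{(n)}\to y>0$, and put $N=\#\{s\in I:V_s\le x^{(n)}\}$ and $N'=\#\{s\in I':V_s\le y^{(n)}\}$. Then
\begin{equation}\label{eq:three}
\begin{aligned}
\Cov(N,N')&\to\zeta r_2(x,y),\\
e^{\theta y}\Cov\{N,\ind(N'=0)\}&\to-\zeta r_1(x,y),\\
e^{\theta(x+y)}\Cov\{\ind(N=0),\ind(N'=0)\}&\to e^{\theta\zeta(x\wedge y)}-1.
\end{aligned}
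\end{equation}
The kernels $r_1$, $r_2$ and $K$ are continuous, and $K_n\to K$ locally uniformly on $(0,\infty)^2$.
\end{lem}

\begin{lem}\label{l:rank}\leavevmode
\begin{enumerate}
\item[(a)] For $k^{-1/4}\le x\le T$, one has $\E|R_n(x)|\le Ck^{-\varepsilon}$.
\item[(b)] For $0<x\le T$,
\[
\E|D_n(x)|\le C\sqrt x\,e^{-\lambda x/2}+C\frac{\log k}{\sqrt k}\ind\Big(\frac1{2k}\le x\le1\Big)+Ck^{-\varepsilon}\ind(x>1).
\]
\item[(c)] One has $\Pro\{\hat S_n(T)=0\}\to1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{l:poisson}
Under Condition~\ref{c:none}, there is $\varepsilon_1>0$, depending only on $\delta$ and $\rho$, such that $\Delta_n(m)\le Cm^2k^{-\varepsilon_1}$ for $3\le m\le k^{1/4}$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
The Lipschitz property follows from $\Pro(x<Z_{n1}\le y)\le b\,\Pro(x<V_1\le y)\le y-x$.

By Condition~\ref{c:basic}(i), there is $p_0<1$ with $\Pro(N_r^{(1)}=0)\le p_0$ for all large $r$. Let $1\le x\le\log^2b$ and $r=\lceil b/x\rceil$. The interval $I$ contains $j=\lfloor b/(10r)\rfloor\ge x/20-1$ intervals of length $r$, separated by gaps of length $r$. If $\min_{s\in I}V_s>x$, then none of them contains an index with $U_s>1-1/r$. By \eqref{eq:vr}, this has probability at most
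\[
p_0^j+16j\alpha(r)\le Ce^{-\lambda x}+Cx^{1+\eta}b^{-\eta}.
\]
Since $\eta>3$, this proves \eqref{eq:tail} for these $x$. The case $x<1$ is trivial, and the case $x>\log^2b$ follows by monotonicity.

For \eqref{eq:lip}, split $I_1$ into four consecutive intervals of length at least $b/5$. Pair the first with the third and the second with the fourth. If $x<Z_{n1}\le y$, then one interval contains an index with $V_s\in(x,y]$, while all $V_s$ in its partner exceed $x$. The first event has probability at most $y-x$, and the second is bounded by \eqref{eq:tail}. Their joint probability differs from the product by at most $\alpha(\lfloor b/5\rfloor)\le Cb^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:local}]
(a) Covariances at lags up to $4$ are bounded by $\Var Y_1$. At a lag $l\ge5$, \eqref{eq:dav} gives the bound $C\{(l-4)b\}^{-3}\|Y_1\|_{2+\delta}^2$, which is summable in $l$.

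(b) For $y>0$, split $I_1$ into at most $2\lceil y\rceil$ intervals of length at most $b/\lceil y\rceil$. Condition~\ref{c:basic}(ii) applies to each of them, and Minkowski's inequality gives $\|N_1(y)\|_{2+\delta}\le C(1+y)$. For $y\le1$, also $\E N_1(y)^2\le\E N_1(y)^{2+\delta}\le Cy$. Further, $\Var J_1(y)\le S_n(y)\wedge\{1-S_n(y)\}$. Now \eqref{eq:var} follows from (a), Lemma~\ref{l:tail} and $b^{-3}\le1/k$.

The increment $N_1(y)-N_1(x)$ is nonnegative with mean $y-x$. By H\"older's inequality, its second moment is at most $(y-x)^\tau\{\E N_1(y)^{2+\delta}\}^{1-\tau}$. The increment $J_1(x)-J_1(y)$ lies in $[0,1]$ and has mean at most $y-x$. This proves \eqref{eq:incr0}, and (a) gives \eqref{eq:incr}.

(c) Put $\delta'=\delta\wedge1$, $M=k^{\delta'/40}$ and $g=\lfloor k^{\delta'/8}\rfloor$. Divide the indices into groups of $g$ consecutive ones. Delete the last four indices of each group, and delete the incomplete final group. Let $\Sigma_{nj}$ be the contribution to $\Sigma_n$ of what remains of group $j$. By (a), $\|\Sigma_n\|_2\le CM$, and the deleted part has $L^2$-norm at most $CMg^{-1/2}$. By \eqref{eq:dav}, the covariances between different $\Sigma_{nj}$ sum to $O(M^2b^{-3})$. Hence
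\[
\Var\Sigma_n-\sum_j\Var\Sigma_{nj}=O(M^2g^{-1/2})=o(1).
\]
By \eqref{eq:vr}, the characteristic function of $\sum_j\Sigma_{nj}$ factorizes up to an error $16k\alpha(b)=o(1)$. By Taylor's formula, the product of the characteristic functions differs from $\exp(-t^2\sum_j\Var\Sigma_{nj}/2)$ by at most a constant, depending on $t$, times
\[
\sum_j\E|\Sigma_{nj}|^{2+\delta'}\le\frac kg\Big(\frac{2gM}{\sqrt k}\Big)^{2+\delta'}\le8g^2M^3k^{-\delta'/2}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cov}]
We decompose overlapping blocks as in \citet{BB18}. Split $I\cup I'$ into the intervals $I\setminus I'$, $I\cap I'$ and $I'\setminus I$. Deleting up to $\lceil\sqrt b\rceil$ indices at their ends, or changing the levels by $o(1)$, changes the counts with probability $o(1)$. By \eqref{eq:vr}, the counts in the three intervals are therefore asymptotically independent. By Condition~\ref{c:basic}(i), applied with the length of the interval in place of $n$, their limits are compound Poisson, with the rates multiplied by $1-\zeta$, $\zeta$ and $1-\zeta$. An interval of length $o(b)$ contributes zero in the limit. Moments up to order two converge by Lemma~\ref{l:local}(b).

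The first limit in \eqref{eq:three} is the covariance of the compound Poisson vector on $I\cap I'$. For the second, note that in the limit, conditioning on $N'=0$ removes those jumps in $I\cap I'$ that contribute at level $y$, and leaves the law of the other jumps in $I$ unchanged. The removed jumps contribute $\zeta r_1(x,y)$ to the mean of $N$. Thus $\E[N\ind(N'=0)]\to e^{-\theta y}\{x-\zeta r_1(x,y)\}$. The third limit follows from
\[
\Pro(N=N'=0)\to\exp[-\theta\{x+y-\zeta(x\wedge y)\}].
\]

Since $\psi_i$ involves only $I_i\cup I_{i+1}$, stationarity and \eqref{eq:dav} give, for $x,y\le2T$,
\begin{equation}\label{eq:lags}
K_n(x,y)=\sum_{|l|\le2}\Cov\{\psi_3(x),\psi_{3+l}(y)\}+O\big(k^{-1}\|\psi_1(x)\|_{2+\delta}\|\psi_1(y)\|_{2+\delta}\big).
\end{equation}
By a subsequence argument, \eqref{eq:three} holds uniformly in the positions of $I$ and $I'$, with $\zeta$ replaced by $|I\cap I'|/b$. The relative overlaps of any window of length $b$ with the disjoint blocks sum to one. Hence the terms in \eqref{eq:lags} that involve a count converge to $\theta^2r_2(x,y)-\theta r_1(x,y)-\theta r_1(y,x)$. With $u=\theta(x\wedge y)$, the other terms converge to $e^u-1$ for disjoint blocks and to $2\int_0^1(e^{\zeta u}-1)\dd\zeta$ for sliding blocks. In both cases this equals $a(u)+u$.

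Thus $K_n(x^{(n)},y^{(n)})\to K(x,y)$ for all sequences as in the lemma. Convergence along all such sequences implies continuity of the limit and local uniformity. The same argument applied to \eqref{eq:three} gives continuity of $r_1$ and $r_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rank}]
We first show that, for $1/k\le x\le T$ and $0<t\le1$,
\begin{equation}\label{eq:weak}
\Pro\{|\hat S_n(x)-S_n(x)|>3t\}\le\frac{C(x+t)(1+x)}{kt^2}.
\end{equation}
For $t<2/k$, the right-hand side exceeds one if $C\ge2$. Let $t\ge2/k$ and $y^\pm=x\pm t$. If $|e_n(y^\pm)|\le\sqrt k\,t/2$, then \eqref{eq:bracket} holds. If also $|G_n(y^\pm)|\le\sqrt k\,t$, then \eqref{eq:sand2} and the Lipschitz property give $|\hat S_n(x)-S_n(x)|\le3t$. When $y^-\le0$, no condition at $y^-$ is needed, since $\Lambda_n(y^-)=G_n(y^-)=0$. Chebyshev's inequality and \eqref{eq:var} prove \eqref{eq:weak}. In particular, $\Pro(|D_n(x)|>s)\le CT^2/s^2$ for all $s>0$, so that $\|D_n(x)\|_{3/2}\le CT$.

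(a) We use a grid argument of the type introduced by \citet{Bah66}. Put $u=k^{\tau/14}$, $h=1/(u\sqrt k)$ and $y_j=x+jh$ for integers $|j|\le2u^2$. These points lie in $[0,2T]$. Let $\Omega$ be the event that $|e_n(x)|\le u$ and
\[
|e_n(y_j)-e_n(x)|+|G_n(y_j)-G_n(x)|\le1/u\qquad\text{for all }|j|\le2u^2.
\]
By \eqref{eq:var}, \eqref{eq:incr} and a union bound,
\[
\Pro(\Omega^c)\le CT^2(u^{-2}+u^5k^{-\tau/2})\le CT^2u^{-2}.
\]
Let $y^*=x-e_n(x)/\sqrt k$. On $\Omega$, one has $|y^*-x|\le u^2h$ and $|\Lambda_n(y_j)-x-(y_j-y^*)|\le h$ for all $j$. Choose grid points $y^-\in[y^*-3h,y^*-2h]$ and $y^+\in[y^*+2h,y^*+3h]$. They satisfy \eqref{eq:bracket}, because $h\ge1/k$. By \eqref{eq:sand2} and the Lipschitz property,
\[
|R_n(x)|=\big|\sqrt k\{\hat S_n(x)-S_n(y^*)\}-G_n(x)\big|\le5/u\qquad\text{on }\Omega.
\]
Everywhere, $|R_n|\le|D_n|+|G_n|+|e_n|$, so $\|R_n(x)\|_{3/2}\le CT$. H\"older's inequality gives
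\[
\E|R_n(x)|\le5/u+CT(T^2u^{-2})^{1/3}\le Ck^{-\varepsilon}.
\]

(b) For $1/k\le x\le1$, integrate \eqref{eq:weak} over $t\in[\sqrt{x/k},1]$ and use the trivial bound for smaller $t$. This yields
\[
\E|D_n(x)|\le C\sqrt x+Ck^{-1/2}\log k.
\]
For $1/(2k)\le x<1/k$, the same bound follows from $0\le1-\hat S_n(x)\le1-\hat S_n(1/k)$ and $0\le1-S_n(x)\le1/k$. For $x<1/(2k)$, we have $\hat S_n(x)=1$, since $\hat V_s\ge b/(n+1)\ge1/(2k)$. Hence $|D_n(x)|\le\sqrt k\,x\le\sqrt x$.

For $1<x\le T$, use \eqref{eq:R}. Its first and last terms are bounded by \eqref{eq:var} and (a). For the middle term, apply \eqref{eq:lip} on the event $|e_n(x)|\le\sqrt k/2$. On the complement, bound it by $|e_n(x)|\le2e_n(x)^2/\sqrt k$. Its expected modulus is therefore at most $Cxe^{-\lambda x}+CT^2k^{-1/2}$, which suffices.

(c) Cut $\{1,\dots,n\}$ into consecutive intervals of length $\lfloor b/2\rfloor$ and a shorter remainder. There are at most $3k$ full intervals, and every window of length $b$ contains one of them. By \eqref{eq:tail},
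\[
\Pro\big(\max_{t\in\mathcal T}Z_{nt}>T/2\big)\le Ck(k^{-2}+b^{-3})\to0.
\]
Outside this event, $\max_t\hat Z_{nt}\le\Lambda_n(T/2)+1/k$. By \eqref{eq:var}, the right-hand side is at most $T$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:poisson}]
Here $\theta=1$, so \eqref{eq:xi} gives $\xi=1$ and $r_1(x,y)=r_2(x,y)=x\wedge y$. Let $I,I'\subset\{1,\dots,6b\}$ be intervals of length $b$, and let $N,N'$ be the counts of Lemma~\ref{l:cov} at levels $x,y\le T$. For $z,z'\in[0,1]$, with $0^0=1$, define
\[
h_s=1-z^{\ind(s\in I,\,V_s\le x)}\,(z')^{\ind(s\in I',\,V_s\le y)}.
\]
Then $0\le h_s\le\ind(V_s\le T)$ and $z^N(z')^{N'}=\prod_s(1-h_s)$.

Cut $\{1,\dots,6b\}$ into $O(b^{1/4})$ pieces of length at most $b^{3/4}$, separated by gaps of length $\lceil\sqrt b\rceil$. Omitting the gaps changes both $\E\prod_s(1-h_s)$ and $\exp(-\sum_s\E h_s)$ by $O(Tb^{-1/4})$. By \eqref{eq:vr}, factorizing the expectation over the pieces costs $O(b^{1/4-3/2})$. On each piece, Bonferroni's inequality and Condition~\ref{c:none}(i) give
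\[
\Big|\E\prod_s(1-h_s)-\exp\Big(-\sum_s\E h_s\Big)\Big|\le\sum_{s<s'}\E[h_sh_{s'}]+\Big(\sum_s\E h_s\Big)^2\le C(Tb^{-1/4})^{1+\rho}.
\]
Since $T=O(\log b)$, we obtain, uniformly in all the parameters,
\begin{equation}\label{eq:pgf}
\E[z^N(z')^{N'}]=\exp\Big(-\sum_s\E h_s\Big)+O(b^{-\rho/5}).
\end{equation}
The main term is the generating function of the counts in $I\times[0,x]$ and $I'\times[0,y]$ of a Poisson process on $\mathbb N\times[0,\infty)$ whose intensity is $b^{-1}$ times the product of counting and Lebesgue measure. For these Poisson counts, the three relations in \eqref{eq:three} are equalities with $\zeta=|I\cap I'|/b$.

To pass to moments, let $\delta'=\delta\wedge1$. By Lemma~\ref{l:local}(b),
\[
\big\|N-(1-e^{-tN})/t\big\|_2\le t^{\delta'/2}\|N\|_{2+\delta'}^{1+\delta'/2}\le Ct^{\delta'/2}T^{3/2},\qquad t>0.
\]
The same bound holds for $N'$ and for the Poisson counts. Take $t=b^{-\rho/20}$ and apply \eqref{eq:pgf} with $z,z'\in\{0,e^{-t},1\}$. The three covariances in \eqref{eq:three}, without the exponential prefactors, then differ from their Poisson values by
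\[
O(t^{-2}b^{-\rho/5}+t^{\delta'/2}T^3)=O(b^{-\rho\delta'/50}).
\]
Insert this into \eqref{eq:lags}, using $e^x,e^y\le m$ on the grid. For sliding blocks, replacing the sum over the overlaps by an integral costs a further $O(m/b)$. Since $b\ge\sqrt k$, the lemma holds with $\varepsilon_1=\rho\delta'/100$.
\end{proof}

\end{document}
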